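# Limits of the Signal-Plus-Noise Decomposition of Nonlinear Spiked Random Matrix Models with Power-Law Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how heavy the tails of the signal can be before a nonlinear spiked Wigner matrix stops being noise plus finitely many spikes. We take an i.i.d. signal, i.i.d. noise with a positive Schwartz density, and signal strength $c\,n^{(s-1)/(2s)}$ for a non-integer $s>1$. For non-affine nonlinearities with growth exponent below $s$, we prove that the decomposition of Moniri and Hassani holds if and only if the tail of the signal is $o(t^{-2s})$. If the signal is symmetric with tail asymptotic to $at^{-2s}$ and the mean response is not a polynomial, a different phase transition occurs. At an explicit value of $c$, the number of outliers jumps from bounded to order $\log n$, and a Mellin transform gives their limiting distribution. Finally, for Gaussian noise, any non-even nonlinearity, and symmetric power-law signals with nonzero entries, we find the optimal exponent for signed signal recovery. The lower bound holds for all estimators and is matched by a polynomial-time algorithm.

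## 1 Introduction

Spiked random matrix models are a standard setting for understanding when spectral methods find a signal in noise. In the linear model, one observes $\mathbf W/\sqrt n+\lambda\boldsymbol x\boldsymbol x^\top$, and a single eigenvalue leaves the bulk once $\lambda$ passes a threshold [BBP05, BN11]. When each entry passes through a nonlinear sensor $f$, the observation becomes

$$\mathbf Y=\frac1{\sqrt n}\,f\big(\mathbf W+\lambda\sqrt n\,\boldsymbol x\boldsymbol x^\top\big),\qquad \lambda=c_\lambda n^\alpha,\quad c_\lambda>0,\quad 0\le\alpha<\tfrac12. \tag{1}$$

Moniri and Hassani [MH24] showed that $\mathbf Y$ is close in operator norm to a noise matrix plus finitely many signal components. New components can enter at the exponents $\alpha_1,\alpha_2,\dots$, where

$$\alpha_s=\frac{s-1}{2s}.$$

They also showed that the signs of $\boldsymbol x$ may become visible only at a late transition in this sequence.

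Their theorem assumes $\|\boldsymbol x\|_\infty\le\mathrm{polylog}(n)/\sqrt n$. In this paper we determine how far this assumption can be relaxed for i.i.d. signals, and what happens past that point. The answer uses $\alpha_s$ at non-integer $s$. For a signal with tail index $2s$, the finite-rank description ends at $\alpha_s$, where a whole band of outliers can emerge at once.

### 1.1 Exemplar Applications

**One-Bit and Unsigned Observations.** The choices $f(z)=\operatorname{sign}(z)$ and $f(z)=|z|$ describe pairwise measurements of which only the sign or the magnitude is kept. If $x_i$ measures the activity of an individual, a power law is a natural model for it. We show that a rank-one signal can then produce an unbounded number of outliers, so counting outliers can badly overestimate the rank.

**Signed Signal Recovery.** For Rademacher signals, the threshold of [MH24] for recovering signs has an exponent that can be arbitrarily close to $1/2$, depending on $f$. With Gaussian noise and a symmetric signal of tail index $2s$, we show that no non-even $f$ requires an exponent above $\alpha_s$.

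### 1.2 Contributions

- In Section 3.1, we give a necessary and sufficient tail condition for the decomposition. It covers smooth i.i.d. noise, every $\alpha=\alpha_s$ with $s>1$ not an integer, and non-affine $f$ with growth exponent below $s$.
- In Section 3.2, we take symmetric power-law signals and a non-polynomial mean response. We compute the critical constant and the limiting distribution of the outliers, and deduce lower bounds on the rank of any signal-plus-noise decomposition.
- In Section 4, we find the information-theoretic exponent for signed recovery of such signals under Gaussian noise, and attain it in polynomial time.
- In Section 5, we evaluate the formulas for specific nonlinearities.

### 1.3 Prior Works on Nonlinear Spiked Models and Power-Law Kernels

The first outlier of (1) was found in [GKK+23], for signals with stretched exponential tails, and in [Fel23], under incoherence conditions. The later transitions are due to [MH24]. Linear spectral statistics of transformed spiked matrices are treated in [CL26]. The decompositions in [GKK+23, Fel23, MH24] have bounded rank. Our positive result allows much heavier tails, although, unlike [MH24], we assume identically distributed noise with a smooth density.

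Information-theoretic limits at the first informative order are studied in [MKKZ24]. Our index in Section 4 is the odd analogue of the generative exponent of [DPLB24].

The closest precedent for Section 3.2 that we know is [CHG25]. For random graphs with connection probabilities $1-e^{-\varepsilon x_ix_j}$ and infinite-mean Pareto weights, it finds a growing number of leading eigenvalues, with alternating signs and log-periodic eigenvectors, described through the Gamma function. The idea that power-law weights make a kernel of $x_ix_j$ scale invariant is thus already present there. We prove a sharp threshold and a counting law for general nonlinearities in (1), with finite-variance signals. A cascade of separate transitions driven by a compact operator is studied in [His26], whereas our limiting operator has continuous spectrum.

Our proofs use known techniques for perturbations of finite or growing rank [BN11, Hua18], flipped Toeplitz matrices [MP19], and singular value thresholding [Cha15, Xu18].

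### 1.4 Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\boldsymbol x^{\circ k}$ for the entrywise power. For $I\subset[n]$, the matrix $\mathbf A_I$ agrees with $\mathbf A$ on $I\times I$ and is zero elsewhere. The subscript $\mathbb P$ marks asymptotic notation in probability, and "w.h.p." means with probability tending to one. Constants $C$ may change from line to line and do not depend on $n$.

## 2 Review of Nonlinear Spiked Wigner Models

Let $Z$ have the law of an entry of $\mathbf W$. Define the mean response, its Taylor coefficients, and the noise variance by

$$F(t)=\mathbb E f(Z+t),\qquad \mu_k=F^{(k)}(0),\qquad \sigma^2=\operatorname{Var}f(Z).$$

For smooth $f$ with polynomially bounded derivatives, $\mu_k=\mathbb Ef^{(k)}(Z)$. The matrix $\boldsymbol\Lambda=(f(\mathbf W)-\mu_0\mathbf 1\mathbf 1^\top)/\sqrt n$ is a centered Wigner matrix with limiting spectrum $[-2\sigma,2\sigma]$.

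For $\alpha_\ell\le\alpha<\alpha_{\ell+1}$, the approximation of $\mathbf Y$ in [MH24, Proposition 4.1] is

$$\tilde{\mathbf Y}=\boldsymbol\Lambda+\mathbf H,\qquad \mathbf H=\sum_{k=0}^{\ell}\frac{\lambda^kn^{(k-1)/2}\mu_k}{k!}\,\boldsymbol x^{\circ k}\boldsymbol x^{\circ k\top}. \tag{2}$$

The odd index $I_o(f)$ is the least odd $k$ with $\mu_k\ne0$. For Rademacher signals, an outlier carrying the signs first appears at $\alpha_{I_o(f)}$.

## 3 Limits of the Signal-Plus-Noise Decomposition

We work under two conditions.

**Condition 3.1 (Signal and Noise).** The matrix $\mathbf W$ is symmetric, and its entries on and above the diagonal are i.i.d. with a positive density in the Schwartz class. The signal is $\boldsymbol x=(\xi_1,\dots,\xi_n)^\top/\sqrt n$. The $\xi_i$ are i.i.d. copies of a variable $\xi$ with $\mathbb E\xi^2=1$, and are independent of $\mathbf W$.

**Condition 3.2 (Growth).** The number $s>1$ is not an integer. The function $f$ is measurable, and $|f(z)|\le C(1+|z|)^d$ for some $d<s$.

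Gaussian noise satisfies the first condition. Bounded functions and Lipschitz functions satisfy the second for every non-integer $s>1$. Together the conditions make $F$ smooth. Throughout this section, $\tilde{\mathbf Y}$ is given by (2) with $\ell=\lfloor s\rfloor$.

### 3.1 The Exact Tail Condition

**Theorem 3.3.** *Assume Conditions 3.1 and 3.2, let $\alpha=\alpha_s$, and suppose that $f$ is not almost everywhere equal to an affine function. The following are equivalent.*

1. $\|\mathbf Y-\tilde{\mathbf Y}\|=o_{\mathbb P}(1)$.
2. $t^{2s}\,\mathbb P(|\xi|>t)\to0$ *as* $t\to\infty$.
3. $\lambda\|\boldsymbol x\|_\infty=o_{\mathbb P}(1)$.

The proof is in Section A.2. Making every entry of the perturbation in (1) small would require a tail $o(t^{-4s})$. The decomposition therefore survives well into the range where some of these entries grow polynomially in $n$.

### 3.2 A Band of Outliers

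Theorem 3.3 leaves open whether some other decomposition of bounded rank works for heavier tails. To settle this for power laws, we count outliers.

**Condition 3.4 (Power-Law Signal).** The law of $\xi$ is symmetric, and $t^{2s}\,\mathbb P(|\xi|>t)\to a\in(0,\infty)$.

Let $R(t)=F(t)-\sum_{k=0}^{\ell}\mu_kt^k/k!$, with even part $R_e$ and odd part $R_o$. For $\bullet\in\{e,o\}$, define

$$\kappa_\bullet(\omega)=2sa\left|\int_0^\infty R_\bullet(t)\,t^{-s-i\omega}\,\frac{dt}t\right|,\qquad 
\Psi(\theta)=\frac1{2\pi}\sum_{\bullet\in\{e,o\}}\operatorname{Leb}\{\omega>0:\kappa_\bullet(\omega)>\theta\}. \tag{3}$$

Set $\kappa_*=\max_{\bullet,\omega}\kappa_\bullet(\omega)$. Let $N_\pm(y)$ be the number of eigenvalues of $\pm\mathbf Y$ that exceed $y$.

**Theorem 3.5.** *Assume Conditions 3.1, 3.2 and 3.4, and suppose that $F$ is not a polynomial. Then $0<\kappa_*<\infty$. Fix $\theta>\sigma$ and put $y=\theta+\sigma^2/\theta$.*

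*(a) If $\alpha<\alpha_s$, then $\|\mathbf Y-\tilde{\mathbf Y}\|=o_{\mathbb P}(1)$, and $N_+(y)+N_-(y)\le\ell+1$ w.h.p.*

*(b) If $\alpha=\alpha_s$, then*

$$\frac{N_\pm(y)}{\log n}\ \xrightarrow{\ \mathbb P\ }\ \frac1{2s}\,\Psi\!\left(\frac{\theta}{c_\lambda^s}\right).$$

*The limit is positive exactly when $\theta<c_\lambda^s\kappa_*$. If $\theta>c_\lambda^s\kappa_*$, then $N_\pm(y)=O_{\mathbb P}(1)$.*

*(c) If $\alpha>\alpha_s$, then $N_\pm(y_n)/\log n\to\infty$ in probability for every sequence $y_n=o(n^{s(\alpha-\alpha_s)})$.*

The proof is in Section A.3. For Gaussian noise, $F$ is a polynomial only if $f$ is one almost everywhere.

Part (b) identifies a phase transition at

$$c_*=(\sigma/\kappa_*)^{1/s}.$$

For $c_\lambda\le c_*$, only $O_{\mathbb P}(1)$ eigenvalues lie beyond any fixed distance from the bulk. For $c_\lambda>c_*$, order $\log n$ eigenvalues do so, on both sides. Each frequency $\omega$ acts as a pair of spikes of strengths $\pm c_\lambda^s\kappa_\bullet(\omega)$.

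Weyl's inequality turns these counts into lower bounds for arbitrary decompositions.

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\mathbf Y=\mathbf X+\mathbf S$ for any symmetric random matrices $\mathbf X$ and $\mathbf S$.*

- *If $\alpha=\alpha_s$, $c_\lambda>c_*$ and $\|\mathbf X\|\le2\sigma+o_{\mathbb P}(1)$, then $\operatorname{rank}\mathbf S\ge c\log n$ w.h.p., for some $c>0$.*
- *If $\alpha>\alpha_s$ and $\|\mathbf X\|=O_{\mathbb P}(1)$, then $\operatorname{rank}\mathbf S/\log n\to\infty$ in probability.*

## 4 Application to Signed Signal Recovery

We now take $Z\sim\mathsf N(0,1)$ and estimate the signs $\zeta_i=\operatorname{sign}\xi_i$. An estimator is free to transform the entries of $\mathbf Y$ first, which leads to the following index.

**Definition 4.1.** The optimal odd index $q(f)$ is the minimum of $I_o(g\circ f)$ over bounded measurable functions $g$.

Equivalently, $q(f)$ is the least odd $k$ with $\mathbb E[\mathrm{He}_k(Z)\mid f(Z)]\neq0$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. Taking $g=\arctan$ shows that it is finite unless $f$ is even almost everywhere.

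**Theorem 4.2.** *Let the noise be standard Gaussian, and let $f$ be any measurable function that is not almost everywhere even. Assume Conditions 3.1 and 3.4 with any real $s>1$, and assume $\mathbb P(\xi=0)=0$. Put*

$$\alpha^*=\min\{\alpha_{q(f)},\,\alpha_s\}.$$

*(a) If $\alpha<\alpha^*$, every estimator $\hat{\boldsymbol\zeta}\in\{\pm1\}^n$ satisfies $|\langle\hat{\boldsymbol\zeta},\boldsymbol\zeta\rangle|/n\xrightarrow{\mathbb P}0$. This holds even if it is given all the magnitudes $|\xi_i|$.*

*(b) If $\alpha^*<\alpha<1/2$, a randomized polynomial-time algorithm that knows $f$, $s$ and $\lambda$ achieves $|\langle\hat{\boldsymbol\zeta},\boldsymbol\zeta\rangle|/n\xrightarrow{\mathbb P}1$.*

The proof is in Section A.4. Evaluations of fixed scalar functions count as single operations. The algorithm keeps the large eigenvalues of an entrywise transform of $\mathbf Y$ and then reads the signs from two rows of the denoised matrix.

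When $q(f)>s$, the signs become recoverable at exactly the exponent where the decomposition ends, although (2) contains no odd power of $\boldsymbol x$.

## 5 Examples

In these examples the noise is standard Gaussian, $s>1$ is not an integer, and $z=s+i\omega$. The integrals in (3) are evaluated by integration by parts and analytic continuation.

**5.1. One-Bit Observations.** For $f=\operatorname{sign}$, we have $F(t)=\operatorname{erf}(t/\sqrt2)$, $\sigma=1$ and $\kappa_e=0$. Moreover,

$$\kappa_o(\omega)=\frac{2^{1-s/2}sa}{\sqrt\pi}\left|\frac{\Gamma(\frac{1-z}2)}{z}\right|,\qquad c_*^{-s}=\frac{2^{1-s/2}a}{\sqrt\pi}\left|\Gamma\Big(\frac{1-s}2\Big)\right|.$$

Here the second bound of Corollary 3.6 is within a logarithmic factor of the truth. To see this, split $n^{-3}\le|u|\le n$ into $O(\log n)$ intervals whose endpoints have ratio $5/4$. The function $F$ is bounded in the sectors $|\arg(\pm t)|\le\pi/4$. By Cauchy's estimates, on each interval a Taylor polynomial in $u$ of degree $O(\log n)$ approximates $F(uv)$ within $n^{-2}$, uniformly in real $v$. Rows with $|\xi_i|<n^{-3}$ are negligible. So w.h.p. $\mathbb E[\mathbf Y\mid\boldsymbol x]$ is within $o(1)$ of a matrix of rank $O(\log^2n)$, while $\|\mathbf Y-\mathbb E[\mathbf Y\mid\boldsymbol x]\|=O_{\mathbb P}(1)$.

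**5.2. Unsigned Observations.** For $f=|\cdot|$, we have $\sigma^2=1-2/\pi$, $\kappa_o=0$, and

$$\kappa_e(\omega)=\frac{2^{(3-s)/2}sa}{\sqrt\pi}\left|\frac{\Gamma(1-z/2)}{z(z-1)}\right|.$$

With light tails, the first signal-dependent outlier needs $\lambda\asymp n^{1/4}$ [GKK+23]. For $1<s<2$, order $\log n$ outliers appear at the smaller scale $n^{\alpha_s}$.

**5.3. Signed Signal Recovery.** Let $f(u)=\operatorname{sign}(u(u^2-2\log2))$. Then $\mathbb E[Zf(Z)]=0$, and consequently $\mathbb E[\mathrm{He}_3(Z)f(Z)]=\mathbb E|Z(Z^2-2\log 2)|>0$. Since $f$ takes two values almost everywhere, $q(f)=I_o(f)=3$. The exponent in [MH24] is $1/3$. With tail index $2s=3$, the optimal exponent is $1/6$.

## 6 Conclusion

For smooth i.i.d. noise and nonlinearities of moderate growth, we found the exact tail condition for the decomposition of [MH24] between its critical exponents. For symmetric power-law signals, the finite-rank picture ends in a transition at which logarithmically many outliers emerge. Under Gaussian noise, the same exponent caps the cost of signed recovery. Section 3 does not cover integer $s$, or nonlinearities growing as fast as $|z|^s$. We leave these cases, and the exact number of outliers for $\alpha>\alpha_s$, open.

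## Appendix A. Proofs

The published results that we use are stated in Appendix B. Throughout, put

$$\tau=\frac\lambda{\sqrt n}\to0,\qquad t_{ij}=\tau\xi_i\xi_j,\qquad L=\log\frac1\tau,\qquad \rho=\sqrt n\,\tau^s=c_\lambda^sn^{s(\alpha-\alpha_s)}.$$

### A.1 Preliminary Estimates

Assume Conditions 3.1 and 3.2. Fix $0<\gamma<\min\{s-\ell,\ \ell+1-s,\ s-d\}$ and increase $d$ to $s-\gamma$. Since $\gamma<1/2$, we have $s/2<d<s$. Taylor's theorem for $|t|\le1$ and the growth bound for $|t|\ge1$ give

$$|R(t)|\le C|t|^s\min\{|t|,|t|^{-1}\}^{\gamma}. \tag{4}$$

We have the exact identity $\mathbf Y=\boldsymbol\Lambda+\mathbf H+\mathbf K+\boldsymbol\Delta$, where

$$K_{ij}=\frac{R(t_{ij})}{\sqrt n},\qquad \Delta_{ij}=\frac{f(W_{ij}+t_{ij})-f(W_{ij})-F(t_{ij})+F(0)}{\sqrt n}.$$

**Lemma A.1.** *Suppose that $\mathbb P(|\xi|>t)=O(t^{-2s})$, and let $I_\delta=\{i:\tau|\xi_i|\le\delta\}$. Then $\limsup_n\mathbb E\|\boldsymbol\Delta_{I_\delta}\|$ is finite for each $\delta>0$ and tends to zero as $\delta\to0$.*

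*Proof.* Let $w(t)=(\mathbb E|f(Z+t)-f(Z)|^4)^{1/4}$. The growth bound gives $w(t)\le C(1+|t|)^d$. Also $w(t)\to0$ as $t\to0$, because translation is continuous in $L^4_{\rm loc}$ and the density is bounded and decays rapidly. Hence $w(t)\le\varepsilon+C_\varepsilon|t|^d$ for every $\varepsilon>0$.

Given $\boldsymbol x$, the entries of $\boldsymbol\Delta$ are centered and independent up to symmetry. Applying (B1) to the two triangular parts gives

$$\mathbb E\big[\|\boldsymbol\Delta_{I_\delta}\|\,\big|\,\boldsymbol x\big]\le C\varepsilon+C_\varepsilon\delta^d\Big(\frac1n\sum_j|\xi_j|^{2d}\Big)^{1/2}+C_\varepsilon\tau^d\Big(\frac1n\sum_{j\in I_\delta}|\xi_j|^{4d}\Big)^{1/2}.$$

Since $2d<2s<4d$, we have $\mathbb E|\xi|^{2d}<\infty$ and $\mathbb E[|\xi|^{4d};\,|\xi|\le\delta/\tau]\le C(\delta/\tau)^{4d-2s}$. The last term thus has expectation $O(\tau^{s-d})=o(1)$. The limit superior is at most $C\varepsilon+C_\varepsilon\delta^d$, which proves the lemma. ∎

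Define $\chi(t)=|t|^s\min\{|t|,|t|^{-1}\}^{\gamma/2}$, with $\chi(0)=0$. For $I\subset[n]$ and $k\in\mathbb Z$, define the shell masses

$$m_k(I)=n^{-1}e^{2sk}\,\#\{i\in I:e^k\le|\xi_i|<e^{k+1}\}.$$

**Lemma A.2.** *If $\mathbf E$ is supported on $I\times I$ and $|E_{ij}|\le\chi(t_{ij})/\sqrt n$, then*

$$\|\mathbf E\|\le C\rho\sum_{p\in\mathbb Z}e^{-\gamma|p-L|/2}\sup_{k+l=p}\sqrt{m_k(I)m_l(I)}\ \le\ C\rho\sup_km_k(I).$$

*Proof.* Divide the indices into the shells above. The block $(k,l)$ has Frobenius norm at most $C\rho\sqrt{m_k(I)m_l(I)}\,e^{-\gamma|k+l-L|/2}$. Blocks with $k+l=p$ occupy disjoint rows and disjoint columns, so the norm of their sum is the largest of their norms. Now sum over $p$. ∎

By (B2), for each $B>1$, with probability at least $1-1/B$,

$$m_k([n])\le Be^{2sk}\,\mathbb P(|\xi|\ge e^k)\quad\text{for all }k\in\mathbb Z. \tag{5}$$

### A.2 Proof of Theorem 3.3

Here $n\tau^{2s}=c_\lambda^{2s}$ and $\lambda\|\boldsymbol x\|_\infty=\tau\max_i|\xi_i|$. Statement 3 says that $n\mathbb P(|\xi|>\delta/\tau)\to0$ for every $\delta>0$. By monotonicity of the tail, this is equivalent to statement 2.

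**Sufficiency.** Assume statement 2. For every $\delta$, we have $I_\delta=[n]$ w.h.p., so Lemma A.1 gives $\|\boldsymbol\Delta\|=o_{\mathbb P}(1)$.

By (5), $\sup_km_k([n])=O_{\mathbb P}(1)$ and $\sup_{k\ge L/4}m_k([n])=o_{\mathbb P}(1)$. Apply Lemma A.2 to $\mathbf K$, using (4). If $k+l=p\ge L/2$, one of $k,l$ is at least $L/4$, so these $p$ contribute $o_{\mathbb P}(1)$. The weights of the remaining $p$ sum to $o(1)$. Thus $\|\mathbf K\|=o_{\mathbb P}(1)$, and statement 1 follows.

**Necessity.** Let $P(t)=\sum_{k=1}^\ell\mu_kt^k/k!$, and define the continuous function

$$V(b)=\mathbb E\min\big\{1,\ (f(Z+b\xi)-f(Z)-P(b\xi))^2\big\}.$$

If $V(b)=0$, then almost surely $b\xi$ is a period of the distributional derivative $f'$, because the density of $Z$ is positive. The periods form a closed subgroup of $\mathbb R$, which is discrete since $f$ is not affine. As $\xi$ is not identically zero, there is $b_0>0$ such that $V(b)>0$ for $0<|b|\le3b_0$. Let $v>0$ be the minimum of $V$ on $b_0/2\le|b|\le3b_0$.

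Suppose statement 2 fails. Then there are $c>0$ and $t_m\to\infty$ with

$$p_m:=\mathbb P(t_m<|\xi|\le2t_m)\ge ct_m^{-2s},$$

since otherwise summing over dyadic intervals would give statement 2. Choose $n=n_m$ so that $\tau t_m\to b_0$. Then $np_m$ is bounded away from zero. So, with probability bounded away from zero, some $|\xi_i|$ lies in $(t_m,2t_m]$.

Condition on the first such index $i$ and on $\xi_i$. The other $\xi_j$ are independent, and each has a law within total variation distance $p_m=o(1)$ of the law of $\xi$. The squared norm of row $i$ of $\mathbf Y-\tilde{\mathbf Y}$ is at least

$$\frac1n\sum_{j\ne i}\min\big\{1,\ (f(W_{ij}+t_{ij})-f(W_{ij})-P(t_{ij}))^2\big\}.$$

This has conditional mean $V(\tau\xi_i)+o(1)\ge v-o(1)$ and conditional variance at most $1/n$. Hence statement 1 fails. ∎

### A.3 Proof of Theorem 3.5

Put $h_\bullet(u)=e^{-su}R_\bullet(e^u)$. These functions are continuous, and $|h_\bullet(u)|\le Ce^{-\gamma|u|}$ by (4). With $\hat h(\omega)=\int h(u)e^{-i\omega u}du$, we have $\kappa_\bullet=2sa|\hat h_\bullet|$.

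It follows that each $\kappa_\bullet^2$ is even, real analytic, and tends to zero at infinity. At least one is nonzero, since $F$ is not a polynomial. Hence $0<\kappa_*<\infty$, and $\Psi$ is finite and continuous on $(0,\infty)$. Moreover, $\Psi$ is positive exactly on $(0,\kappa_*)$, and $\Psi(0+)=\infty$.

We first find the spectrum of $\mathbf K$ on the coordinates of intermediate size.

**Proposition A.3.** *Let $\alpha\ge\alpha_s$ and $\varepsilon>0$. There is $A\ge1$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. There are a set $I$ and a symmetric matrix $\tilde{\mathbf K}$ supported on $I\times I$, both functions of $\boldsymbol x$, such that:*

1. $\{i:A+1\le\log|\xi_i|\le L-A\}\subset I\subset\{i:\tau|\xi_i|\le1\}$.
2. $\|\mathbf K_I-\tilde{\mathbf K}\|\le\varepsilon\rho$, $\ \|\tilde{\mathbf K}\|\le(\kappa_*+\varepsilon)\rho$, *and* $\operatorname{rank}\tilde{\mathbf K}=O(\log n)$.
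3. *For each fixed $\theta>\varepsilon$, the number of eigenvalues of $\pm\tilde{\mathbf K}$ above $\theta\rho$ lies between $(\Psi(\theta+\varepsilon)-o(1))L$ and $(\Psi(\theta-\varepsilon)+o(1))L$.*

*Proof.* We choose $\varepsilon'$ small in terms of $\varepsilon$, then $\eta\in(0,1)$ small, and then $A$ large. Constants $C$ without subscripts do not depend on these choices.

**Step 1: bins.** Let $J=\lfloor(L/2-A)/\eta\rfloor$. For $|k|\le J$, set

$$B_{k,\pm}=\{i:e^{L/2+k\eta}<\pm\xi_i\le e^{L/2+(k+1)\eta}\},\qquad n_k=\frac{na}2(1-e^{-2s\eta})\,\tau^se^{-2sk\eta}.$$

Let $I$ be the union of the bins. It satisfies item 1.

For large $A$, Condition 3.4 gives $|\mathbb E|B_{k,\pm}|-n_k|\le\varepsilon'n_k$ for all these $k$. Also $\sum_k1/n_k\le C_\eta\rho^{-2}e^{-2sA}$, and $\rho\ge c_\lambda^s$. By Chebyshev's inequality and a union bound, for large $A$ we have, with probability at least $1-\varepsilon$,

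$$\big||B_{k,\pm}|-n_k\big|\le2\varepsilon'n_k\quad\text{for all bins}. \tag{6}$$

We work on this event. Summing the geometric sequence $n_k$ shows that $\sup_km_k(I)\le C$.

**Step 2: reduction to Hankel matrices.** Choose real smooth compactly supported functions $\tilde h_\bullet$ with $|h_\bullet(u)-\tilde h_\bullet(u)|\le\varepsilon'e^{-\gamma|u|/2}$. With $u=\log|t_{ij}|$, we have

$$\sqrt nK_{ij}=e^{su}\big(h_e(u)+\operatorname{sign}(t_{ij})\,h_o(u)\big).$$

For $i$ and $j$ in bins with indices $k$ and $l$, define $K'_{ij}$ by the same formula, with $\tilde h_\bullet$ in place of $h_\bullet$ and $(k+l)\eta$ in place of $u$. Set $\mathbf K'$ to zero outside $I\times I$. The argument moves by at most $2\eta$, so for small $\eta$ we have $|K_{ij}-K'_{ij}|\le C\varepsilon'\chi(t_{ij})/\sqrt n$ on $I\times I$. Lemma A.2 gives $\|\mathbf K_I-\mathbf K'\|\le C\varepsilon'\rho$.

The matrix $\mathbf K'$ is constant on each pair of bins. Write it in the orthonormal system of normalized bin indicators. Each entry is then the block value times the square root of the product of the two bin sizes. Define $\tilde{\mathbf K}$ by replacing these sizes with $n_k$ and $n_l$. Passing to normalized sums and differences of the vectors for $B_{k,+}$ and $B_{k,-}$ turns it into $\rho(\mathbf T_e\oplus\mathbf T_o)$, where

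$$(\mathbf T_\bullet)_{kl}=g_\bullet(k+l)\quad(|k|,|l|\le J),\qquad g_\bullet(m)=a(1-e^{-2s\eta})\,\tilde h_\bullet(m\eta).$$

The sequences $g_\bullet$ are finitely supported and do not depend on $n$. By (6), $\|\mathbf K'-\tilde{\mathbf K}\|\le C\varepsilon'\|\tilde{\mathbf K}\|$.

**Step 3: the symbol.** Let $\hat g_\bullet(\phi)=\sum_mg_\bullet(m)e^{-im\phi}$. Poisson summation gives

$$\hat g_\bullet(\eta\omega)=\frac{a(1-e^{-2s\eta})}{\eta}\sum_{j\in\mathbb Z}\widehat{\tilde h}_\bullet(\omega+2\pi j/\eta).$$

The transform $\widehat{\tilde h}_\bullet$ decays rapidly and is uniformly within $C\varepsilon'$ of $\hat h_\bullet$. So for small $\varepsilon'$ and $\eta$,

$$\big||\hat g_\bullet(\eta\omega)|-\kappa_\bullet(\omega)\big|<\varepsilon\ \text{ for }|\omega|\le\pi/\eta,\qquad \kappa_\bullet(\omega)<\varepsilon\ \text{ for }|\omega|>\pi/\eta. \tag{7}$$

The matrix $\mathbf T_\bullet$ is a compression of the operator $(g_\bullet(k+l))_{k,l\in\mathbb Z}$, whose square is the convolution operator with symbol $|\hat g_\bullet|^2$. Hence $\|\mathbf T_\bullet\|\le\kappa_*+\varepsilon$, which completes item 2.

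A nonzero entry of $\mathbf T_\bullet$ connects $k$ to $-k+O(1)$. Closed walks of fixed odd length therefore start within $O(1)$ of zero. Closed walks of fixed even length are affected by the cutoff only if they start within $O(1)$ of $\pm J$. For each fixed $p$, this gives

$$\operatorname{tr}\mathbf T_\bullet^{2p+1}=O(1),\qquad \operatorname{tr}\mathbf T_\bullet^{2p}=\frac{2J+1}{\pi}\int_0^\pi|\hat g_\bullet(\phi)|^{2p}d\phi+O(1).$$

So the empirical spectral law of $\mathbf T_\bullet$ converges to the law of $\pm|\hat g_\bullet(\phi)|$, with a uniform sign and $\phi$ uniform on $(0,\pi)$. Since $2J+1\sim L/\eta$, the substitution $\phi=\eta\omega$ and (7) give item 3. ∎

We now treat the three ranges of $\alpha$ in turn.

**Case 1: $\alpha<\alpha_s$.** Here $\rho\to0$, so Lemma A.2 and (5) give $\|\mathbf K\|=o_{\mathbb P}(1)$. Also $n\mathbb P(\tau|\xi|>\delta)\to0$ for each $\delta$, so Lemma A.1 gives $\|\boldsymbol\Delta\|=o_{\mathbb P}(1)$. Part (a) follows from $\|\boldsymbol\Lambda\|\to2\sigma$ and $\operatorname{rank}\mathbf H\le\ell+1$.

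**Case 2: $\alpha=\alpha_s$.** Here $\rho=c_\lambda^s$. Fix a small $\varepsilon$, and take $A$, $I$ and $\tilde{\mathbf K}$ from Proposition A.3. For $\delta<e^{-A-1}$, the set $S=\{i:\tau|\xi_i|>\delta\}$ satisfies $\mathbb E|S|=O(1)$.

Set to zero the rows and columns of $\boldsymbol\Delta+\mathbf K-\mathbf K_I$ indexed by $S$. This is a change of rank at most $2|S|$, and what remains of $\boldsymbol\Delta$ is $\boldsymbol\Delta_{I_\delta}$. Every remaining nonzero entry of $\mathbf K-\mathbf K_I$ has an index outside $I\cup S$. That index has $|\xi_i|\le e^{A+1}$, so $|t_{ij}|\le e^{A+1}\delta$. By (4), the entry is at most $C(e^{A+1}\delta)^{\gamma/2}\chi(t_{ij})/\sqrt n$ in absolute value.

Choose $\delta$ small and apply Lemma A.1, Lemma A.2 and (5). For large $n$, with probability at least $1-3\varepsilon$,

$$\mathbf Y=\boldsymbol\Lambda+\tilde{\mathbf K}+\mathbf E_1+\mathbf E_2,\qquad\|\mathbf E_1\|\le C\varepsilon,\qquad\operatorname{rank}\mathbf E_2\le\ell+1+2|S|. \tag{8}$$

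Write $\tilde{\mathbf K}=\mathbf U\mathbf D\mathbf U^\top$, where $\mathbf D$ is diagonal and $\mathbf U$ has $O(\log n)$ orthonormal columns. Both are independent of $\boldsymbol\Lambda$. Fix $\theta'>\sigma$ and put $y'=\theta'+\sigma^2/\theta'$. By (B3) and a union bound, w.h.p. $y'-\boldsymbol\Lambda$ is positive definite and

$$\mathbf Q:=\mathbf U^\top(y'-\boldsymbol\Lambda)^{-1}\mathbf U\quad\text{satisfies}\quad\|\mathbf Q-\mathbf I/\theta'\|=o(1).$$

Conjugate $y'-\boldsymbol\Lambda-\tilde{\mathbf K}$ by $(y'-\boldsymbol\Lambda)^{-1/2}$ and use Sylvester's law of inertia. The number of eigenvalues of $\boldsymbol\Lambda+\tilde{\mathbf K}$ above $y'$ equals the number of eigenvalues above $1$ of

$$\mathbf Q^{1/2}\mathbf D\mathbf Q^{1/2}=\mathbf D/\theta'+o(1).$$

Apply this at $y'=y\pm C\varepsilon$. By (8), Weyl's inequality and Proposition A.3, with probability at least $1-3\varepsilon-o(1)$,

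$$\Psi(\theta/c_\lambda^s+C'\varepsilon)-o(1)\le\frac{N_+(y)}L\le\Psi(\theta/c_\lambda^s-C'\varepsilon)+o(1).$$

Since $L\sim(\log n)/(2s)$ and $\Psi$ is continuous, letting $\varepsilon\to0$ gives the limit in (b).

If $\theta>c_\lambda^s\kappa_*$, then for small $\varepsilon$ the bound on $\|\tilde{\mathbf K}\|$ shows that $\boldsymbol\Lambda+\tilde{\mathbf K}$ has no eigenvalue above $y-C\varepsilon$. On the same event, $N_+(y)\le\ell+1+2|S|$. As $\varepsilon$ is arbitrary, $N_+(y)$ is tight. The argument for $N_-$ is the same, applied to $-\mathbf Y$.

**Case 3: $\alpha>\alpha_s$.** Here $\rho\to\infty$. Take $I$ and $\tilde{\mathbf K}$ from Proposition A.3. Since $I\subset I_1$, Lemma A.1 gives $\|\boldsymbol\Lambda_I+\boldsymbol\Delta_I\|=O_{\mathbb P}(1)$. So for large $n$, with probability at least $1-2\varepsilon$,

$$\|\mathbf Y_I-\mathbf H_I-\tilde{\mathbf K}\|\le2\varepsilon\rho.$$

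Cauchy interlacing and Weyl's inequality give $N_\pm(\varepsilon\rho)\ge(\Psi(4\varepsilon)-o(1))L$. Since $L\asymp\log n$ and $\Psi(0+)=\infty$, this proves (c). ∎

### A.4 Proof of Theorem 4.2

Write $q=q(f)$.

**Proof of (a).** Let $P_t$ be the law of $f(Z+t)$. Its density with respect to $P_0$ is

$$r_t=\mathbb E\big[e^{tZ-t^2/2}\mid f(Z)\big]=\sum_{k\ge0}\frac{t^k}{k!}\,\mathbb E[\mathrm{He}_k(Z)\mid f(Z)].$$

The odd terms below degree $q$ vanish, so $\|r_t-r_{-t}\|^2_{L^2(P_0)}\le4\sum_{k\ge q}t^{2k}/k!$. Also $r_t+r_{-t}\ge2e^{-t^2/2}$, since $\cosh\ge1$. For $|t|\le1$, the squared Hellinger distance therefore satisfies

$$d_H^2(P_t,P_{-t})\le\int\frac{(r_t-r_{-t})^2}{r_t+r_{-t}}\,dP_0\le Ct^{2q}.$$

Choose $r<\min\{q,s\}$ with $\alpha<\alpha_r$ and $r>1$. Then $n\tau^{2r}\to0$, $\mathbb E|\xi|^{2r}<\infty$, and $d_H^2(P_t,P_{-t})\le C|t|^{2r}$ for all $t$.

Condition on all magnitudes and on all signs except $\zeta_i$. The sign $\zeta_i$ remains uniform, and it affects only the entries $(i,j)$ with $j\ne i$. The two possible laws of $\mathbf Y$ have squared Hellinger distance at most $C\sum_{j\ne i}|t_{ij}|^{2r}$, whose expectation is $O(n\tau^{2r})$. Their expected total variation distance is thus $o(1)$.

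For $j\ne i$, we may regard $\hat\zeta_i\hat\zeta_j\zeta_j$ as a guess for $\zeta_i$ in this testing problem. Hence $\mathbb E[\hat\zeta_i\hat\zeta_j\zeta_i\zeta_j]=o(1)$, uniformly in $i\ne j$. Summing gives $\mathbb E\langle\hat{\boldsymbol\zeta},\boldsymbol\zeta\rangle^2=o(n^2)$. ∎

**Proof of (b).** Choose a bounded $g$ with $I_o(g\circ f)=q$, and put $G(t)=\mathbb E\,g(f(Z+t))$. Subtract a constant from $g$ so that $G(0)=0$. Every derivative of $G$ is bounded. Let $k\le q$ be its order of vanishing at zero, so that either $k=q$ or $k$ is even. As $t\to0$, for some $c_k\neq 0$,

$$G(t)\sim c_kt^k,\qquad|G'(t)|\asymp|t|^{k-1},\qquad|G(t)-G(-t)|\asymp|t|^q. \tag{9}$$

Set $\beta=1-2s(1/2-\alpha)$ and $\beta_+=\max\{\beta,0\}$, so that $n\tau^{2s}\asymp n^\beta$.

**Step 1: denoising.** Let $\mathbf X=g(\sqrt n\,\mathbf Y)$ and $\Theta_{ij}=G(t_{ij})$. By (B1), $\|\mathbf X-\boldsymbol\Theta\|\le C_0\sqrt n$ w.h.p. Form $\hat{\boldsymbol\Theta}$ from the spectral decomposition of $\mathbf X$ by keeping the eigenvalues of modulus at least $2C_0\sqrt n$. We claim that for every $\varepsilon>0$, w.h.p.,

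$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le n^{1+\beta_+/3+\varepsilon}. \tag{10}$$

Take $r\in(1,s)$ with $s-r<\varepsilon/2$. Let $\tilde R$ be $G$ minus its Taylor polynomial of degree $\lfloor r\rfloor$. Then $|\tilde R(t)|+|t\tilde R'(t)|\le C|t|^r$ for all $t$. The polynomial contributes a matrix of bounded rank.

Put $\eta=n^{-\beta_+/3}$. Round each $|\xi_i|$ down to a power of $1+\eta$, or to zero if $|\xi_i|<\eta$, and keep its sign. W.h.p. $\max_i|\xi_i|\le n$, so there are $O(\eta^{-1}\log n)$ rounded values. This also bounds the rank of the rounded version of $(\tilde R(t_{ij}))_{ij}$. Each entry changes by at most

$$C\eta\tau^r(1+|\xi_i|)^r(1+|\xi_j|)^r.$$

Since $\mathbb E|\xi|^{2r}<\infty$, the squared Frobenius error is $O_{\mathbb P}(\eta^2n^2\tau^{2r})$. By (B4), the left side of (10) is $O_{\mathbb P}(n\eta^{-1}\log n+\eta^2n^2\tau^{2r})$, which proves the claim.

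**Step 2: choosing two rows.** For $0<\vartheta<1/2-\alpha$, put $T=n^\vartheta$ and $b=\tau T$. Then $nT^{-2s}b^{2q}\asymp n^{e(\vartheta)}$, where $e$ is affine with

$$e(0)=1-2q(1/2-\alpha),\qquad e(1/2-\alpha)=\beta.$$

If $\beta>0$, the second value exceeds $\beta_+/3$. Otherwise $\alpha\le\alpha_s$, so $\alpha>\alpha_q$ and the first value exceeds $\beta_+/3=0$. We can therefore fix $\vartheta_1>\vartheta_2$ in the open interval and $\varepsilon\in(0,1)$ with $e(\vartheta_p)>\beta_+/3+5\varepsilon$ for $p=1,2$. Write $T_p,b_p$ for the corresponding values. We drop the index $p$ in the next two paragraphs.

Call row $i$ *accurate* if $n^{-1}\sum_j(\hat\Theta_{ij}-\Theta_{ij})^2\le n^{-3\varepsilon}b^{2q}$. By (10), only $o(nT^{-2s})$ rows are not accurate. In an accurate row, all but a fraction $n^{-\varepsilon}$ of the entries have error at most $n^{-\varepsilon}b^q$.

The algorithm lists the rows in which at least half of the entries satisfy $|\hat\Theta_{ij}|\ge b^k$. W.h.p., three quarters of the $|\xi_j|$ lie in a fixed compact subset of $(0,\infty)$. Since $b\to0$, (9) shows that for a large constant $C_1$:

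- no accurate row with $|\xi_i|<T/C_1$ is listed;
- every accurate row with $C_1T\le|\xi_i|\le2C_1T$ is listed.

By Condition 3.4, the list w.h.p. has at least a constant times $nT^{-2s}$ members, and this quantity diverges. Only $o_{\mathbb P}(nT^{-2s})$ rows have $|\xi_i|>T\log n$.

For $p=1,2$, draw $i_p$ uniformly from the corresponding list. W.h.p. row $i_p$ is accurate, and $v_p=\tau\xi_{i_p}$ satisfies

$$b_p/C_1\le|v_p|\le b_p\log n.$$

**Step 3: fitting the two rows.** Search over $|\hat v_p|\le b_p\log n$ and $|\hat\xi_j|\le\log n$, on a grid of mesh $n^{-q-1}$, to maximize the number of $j$ with

$$|G(\hat v_p\hat\xi_j)-\hat\Theta_{i_pj}|\le2n^{-\varepsilon}b_p^q\quad\text{for }p=1,2. \tag{11}$$

For each pair $(\hat v_1,\hat v_2)$, the coordinates $\hat\xi_j$ can be optimized separately, so the search takes polynomial time. Output $\hat\zeta_j=\operatorname{sign}\hat\xi_j$, with an arbitrary sign if $\hat\xi_j=0$.

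Rounding the true values toward zero shows that the maximum is $n-o_{\mathbb P}(n)$. Call $j$ *good* if (11) holds, both entries $\hat\Theta_{i_pj}$ have error at most $n^{-\varepsilon}b_p^q$, and $1/\log n\le|\xi_j|\le\log n$. All but $o_{\mathbb P}(n)$ indices are good. It remains to show that $\hat\zeta_j\zeta_j$ is the same for all good $j$.

For good $j$, put $u=v_p\xi_j$ and $\hat u=\hat v_p\hat\xi_j$. Uniformly in $j$, both tend to zero, $|u|=b_pn^{o(1)}$, and

$$|G(\hat u)-G(u)|\le3n^{-\varepsilon}b_p^q\le n^{-\varepsilon/2}|u|^q.$$

By (9), $(\hat u/u)^k\to1$. If $k=q$, then $k$ is odd and $\hat uu>0$. In this case $\hat\zeta_j\zeta_j=\operatorname{sign}(\hat v_1v_1)$ for every good $j$, as required.

Now let $k<q$, and put $z_{pj}=\log|\hat u/u|$. If $\hat uu>0$, apply the mean value theorem between $\hat u$ and $u$. If $\hat uu<0$, apply it between $\hat u$ and $-u$. With (9), this gives

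$$|z_{pj}|\le Cn^{-\varepsilon/2}|u|^{q-k}\ \text{ if }\hat uu>0,\qquad|z_{pj}|\asymp|u|^{q-k}\ \text{ if }\hat uu<0.$$

Suppose that two good indices $j,j'$ have $\hat\zeta_j\zeta_j\ne\hat\zeta_{j'}\zeta_{j'}$. For each $p$, exactly one of them has $\hat uu<0$, so

$$|z_{pj}-z_{pj'}|=b_p^{\,q-k}n^{o(1)}.$$

But $z_{pj}=\log|\hat v_p/v_p|+\log|\hat\xi_j/\xi_j|$, so the left side does not depend on $p$. This contradicts $b_1/b_2=n^{\vartheta_1-\vartheta_2}$ for large $n$. ∎

## Appendix B. Background Results

**(B1) Norm bounds.** If $\mathbf X$ has independent centered entries, then by [Lat05],

$$\mathbb E\|\mathbf X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$

If instead $\mathbf X$ is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $M$, then $\|\mathbf X\|\le CM\sqrt n$ w.h.p. [Ver18, Section 4.4].

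**(B2) Daniels' inequality [Dan45].** Let $G_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. For $B>1$, we have $\mathbb P(\sup_uG_n(u)/u>B)\le1/B$. By the quantile transform, with probability at least $1-1/B$,

$$\#\{i:|\xi_i|\ge t\}\le Bn\,\mathbb P(|\xi|\ge t)\quad\text{for all }t.$$

**(B3) Wigner matrices outside the bulk.** Let $\sqrt n\,\boldsymbol\Lambda$ be symmetric, with i.i.d. centered entries on and above the diagonal that have variance $\sigma^2>0$ and all moments finite. Then $\|\boldsymbol\Lambda\|\to2\sigma$ in probability [BY88]. Fix $\theta>\sigma$ and put $y=\theta+\sigma^2/\theta$. The isotropic law of [BEK+14] implies that for large $n$, uniformly over deterministic unit vectors $\boldsymbol v,\boldsymbol w$,

$$\mathbb P\Big(\big|\boldsymbol v^\top(y-\boldsymbol\Lambda)^{-1}\boldsymbol w-\boldsymbol v^\top\boldsymbol w/\theta\big|>n^{-1/4}\Big)\le\frac1n.$$

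**(B4) Spectral thresholding [Xu18].** Suppose that $\|\mathbf X-\boldsymbol\Theta\|\le M$. Let $\hat{\boldsymbol\Theta}$ be obtained from $\mathbf X$ by keeping the singular values that are at least $2M$. Then, for every matrix $\mathbf B$,

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le C\big(M^2\operatorname{rank}\mathbf B+\|\boldsymbol\Theta-\mathbf B\|_F^2\big).$$
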